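# Complexity of Planarizing Tractable Energy Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shekhovtsov and Huber showed that the edge crossings of a 3-label energy can be removed at polynomial cost. Their output is a general 3-label energy, even when the input is solvable by a graph cut. Can a better reduction keep the problem tractable? We consider all reductions that, like theirs, use a fixed target graph, depend affinely on the input weights, and preserve the optimal value. We prove that every such reduction from $n$-variable graph cut energies with weights in $\{0,1,2\}$ to planar submodular energies on totally ordered labels has size $2^{\Omega(n^{1/4})}$. Size is the total number of labels over all nodes. The bound is unconditional. It extends to graphs excluding any fixed minor, and to every finite-valued language with at most three labels that is not NP-hard. The thresholds on labels and weights are both sharp. A tractable 4-label language achieves size $O(n^2)$, and weights in $\{0,1\}$ admit quasi-polynomial size with two labels.

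**Keywords:** Energy minimization, planar graph, graph cut, submodularity, bisubmodularity, extended formulation, lower bound

## 1 Introduction

Pairwise energy minimization on a graph $H=(V,E)$ asks for a labeling $z$ that minimizes

$$G(z)=\sum_{v\in V}\theta_v(z_v)+\sum_{uv\in E}\theta_{uv}(z_u,z_v).\tag{1}$$

Two restrictions are especially common in computer vision. The graph is often planar, as with the 4-connected pixel grid. The terms are often submodular for a total order of the labels, as in binary segmentation or restoration with a convex prior. Under the second restriction, a minimum cut solves the problem [2, 3, 4].

Li, Shekhovtsov and Huber [1] proved that planarity alone is of little help. Their gadgets Split and UncrossCopy turn any 3-label energy into a planar one with the same optimum and $O(|E|^2)$ additional nodes. They use this to transfer inapproximability, and they suggest that the reduction may also serve in designing algorithms. For that purpose, one would like a tractable input to produce a tractable output. We show how far the reduction can be improved in this direction, in three parts.

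**Submodular case** (Section 3). Every affine, value-preserving reduction from graph cut energies with weights in $\{0,1,2\}$ to planar submodular energies has size $2^{\Omega(n^{1/4})}$. The reduction need not consist of gadgets, retain the original variables, or be efficiently computable.

**Three-label case** (Section 4). The same bound holds for every finite-valued target language with at most three labels, unless that language is NP-hard. Thus no redesign of the 3-label gadgets can stay within a tractable finite-valued language, assuming P ≠ NP.

**Neighboring cases** (Section 5). Four partially ordered labels allow a tractable planar reduction of quadratic size. Two weight values in place of three allow a planar submodular reduction of quasi-polynomial size.

### 1.1 Related Work

On unrestricted graphs, submodular energies with ordered labels reduce to binary ones [3, 4]. Živný, Cohen and Jeavons [5] showed that some higher-order submodular functions cannot be expressed by pairwise ones. Fulla and Živný [6] studied which languages remain NP-hard on planar graphs. Průša and Werner [7] proved that the LP relaxation of planar 3-label problems is universal, using fractional solutions. These works give no lower bound on the size of a planarization within a tractable class.

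Local crossover gadgets have been ruled out for monotone circuits [8] and for perfect matching [9]. Such results leave open reductions that encode the whole instance differently. Our model includes these, in the spirit of extended formulations [10].

The closest size bounds concern shortest path targets. Fiorini and Pashkovich [11] bound formulations by uncapacitated flows. One can also compare the exponential number of breakpoints of parametric minimum cut [12] with the quasi-polynomial number for shortest paths [13]. Planar energies with unary terms are not covered by this comparison, because their source and sink may be adjacent to every node. We know of no earlier superpolynomial bound for them, even with two labels.

Our proof borrows three ideas. Conditioning on a few samples to make further samples nearly independent is standard in correlation rounding [14]. Obtaining a minor from paths that are disjoint for disjoint demands appears in [15]. Studying the connected sets on which a function is positive is familiar from nodal domain arguments [16].

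## 2 Definitions and Notation

**Definition 2.1 (Graph cut energies).** For $x\in\{0,1\}^n$ and nonnegative weights $w$, let

$$f_w(x)=\sum_i w_i x_i+\sum_i \bar w_i(1-x_i)+\sum_{i<j}w_{ij}|x_i-x_j|.$$

We abbreviate this as $f_w=\sum_{t\in T}w_t\varphi_t$, where $T$ indexes the terms.

**Definition 2.2 (Formulation).** A *formulation* of $\mathrm{CUT}_n$ consists of a graph $H$, finite label sets $L_v$, and energies on $H$ of the form

$$G_w=G_0+\sum_{t\in T}w_t g_t\tag{2}$$

such that $\min G_w=\min f_w$ for every $w\in\{0,1,2\}^T$. Its *size* is $N=\sum_v|L_v|$. The terms may be arbitrary real numbers.

The reduction of [1] places each input term on one node or edge and adds fixed gadgets. It is therefore a planar 3-label formulation of size $O(n^4)$.

**Definition 2.3 (Submodularity).** Suppose each $L_v$ is totally ordered, and let $\wedge,\vee$ denote coordinatewise minimum and maximum. An energy is *submodular* if each of its terms satisfies

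$$\theta(y\wedge z)+\theta(y\vee z)\le\theta(y)+\theta(z).\tag{3}$$

**Definition 2.4 (Skew bisubmodularity [17]).** Let the labels be $\{-,0,+\}$, and say that $-$ and $+$ *conflict*. Put $a\sqcap b=a$ if $a=b$, and $a\sqcap b=0$ otherwise. For conflicting labels, put $a\sqcup b=0$ and $a\sqcup_+b=+$. For other pairs, both joins return a nonzero argument if there is one, and $0$ otherwise. For $0<\alpha\le1$, an energy is *$\alpha$-bisubmodular* if each of its terms satisfies

$$\theta(y\sqcap z)+\alpha\,\theta(y\sqcup z)+(1-\alpha)\,\theta(y\sqcup_+z)\le\theta(y)+\theta(z).\tag{4}$$

A formulation is submodular, or $\alpha$-bisubmodular, if all its energies $G_w$ with $w\in\{0,1,2\}^T$ are. The label orders and $\alpha$ do not depend on $w$.

## 3 Lower Bound for the Submodular Case

A planar submodular formulation always exists: take one node with $2^n$ labels and the unary term $f_w$. The question is therefore one of size.

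**Theorem 3.1.** Fix $h\ge5$. Every submodular formulation of $\mathrm{CUT}_n$ on a graph with no $K_h$ minor has size $2^{\Omega(n^{1/4})}$. The implied constant depends only on $h$. In particular, the bound holds for planar graphs.

*Proof Sketch.* (Full proof in Appendix A.)

1. For each set $S$ of input variables, the formulation contains a *witness*. This is a labeling that represents the same positive value on all variables in $S$, and zero on the others.
2. Start with witnesses for many small sets, all within distance $N$ of a base labeling that represents zero.
3. Since a minor is excluded, a constant number of witnesses cut many of the others into pieces that are smaller by a constant factor.
4. Discard the input variables used by the cutting witnesses. By submodularity, one piece of each cut witness is again a witness, possibly near a new base.
5. After $O(\log N)$ rounds, a witness coincides with its base, which is impossible. The rounds can all be carried out unless $n=O(\log^4N)$.

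The main ingredient is Step 3, stated as Lemma A.1. It applies to arbitrary nonnegative functions on the nodes. This is why extra ordered labels do not help, although the usual cut network of a multi-label planar energy can be far from planar.

## 4 Lower Bound for the Three-Label Case

With three labels, submodularity is not the only source of tractability. We next treat the other one.

**Theorem 4.1.** Fix $h\ge5$. Every $\alpha$-bisubmodular formulation of $\mathrm{CUT}_n$ on a graph with no $K_h$ minor has size $2^{\Omega(n^{1/4})}$, uniformly in $\alpha\in(0,1]$.

*Proof Sketch.* (Full proof in Appendix A.) Each witness can be replaced by one that only erases nonzero labels of the base, or only fills in its zero labels. Witnesses of the first kind lie in a submodular subproblem, where the previous argument applies. Witnesses of the second kind can be shortened by Lemma A.1.

A *finite-valued language* $\Gamma$ is here a finite set of rational-valued unary and pairwise functions on a common label set. A $\Gamma$-energy is a constant plus a nonnegative combination of functions from $\Gamma$, applied to nodes and edges.

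We use the classification of Huber, Krokhin and Powell [17], together with its 2-label predecessor [18]:

> Suppose $\Gamma$ has at most three labels and minimizing $\Gamma$-energies is not NP-hard. Then there is a subset of the labels, called the core, such that restriction to the core preserves the minimum of every $\Gamma$-energy. On the core, $\Gamma$ is submodular for some total order, or is $\alpha$-bisubmodular for some $\alpha\in(0,1]$ and some naming of the labels.

Restricting the labels preserves (2). Theorems 3.1 and 4.1 therefore give the following.

**Corollary 4.2.** Let $\Gamma$ be a finite-valued language with at most three labels that is not NP-hard. Every formulation of $\mathrm{CUT}_n$ by $\Gamma$-energies on a planar graph, or on a graph excluding a fixed minor, has size $2^{\Omega(n^{1/4})}$.

## 5 Complexity of Neighboring Cases

### 5.1 Four Labels (Polynomial Size)

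**Proposition 5.1.** There is a finite-valued 4-label language, solvable by minimum cut, in which $\mathrm{CUT}_n$ has a formulation of size $4n^2$ on the 4-connected grid.

*Proof.* Give each node of the $n\times n$ grid a label $(r,c)\in\{0,1\}^2$, and let $M=2n$. Use the following terms:

- $M|r-r'|$ on each horizontal edge, and $M|c-c'|$ on each vertical edge;
- $M|r-c|+w_ir+\bar w_i(1-r)$ at node $(i,i)$;
- $w_{ij}|r-c|$ at node $(i,j)$ for $i<j$.

A labeling that pays no penalty $M$ assigns $(x_i,x_j)$ to node $(i,j)$ for some $x$, and costs $f_w(x)$. Any other labeling costs at least $2n\ge f_w(0)$. Every term is a cut term in the bits $r,c$, so the language is solvable by minimum cut. ∎

The two bits can be viewed as two slices of a volume. Composing affine maps and applying Theorem 3.1 gives a statement about images.

**Corollary 5.2.** Consider binary graph cut energies on the $n\times n\times2$ grid with weights in $\{0,\dots,2n\}$. Every affine, value-preserving reduction from these to submodular energies on a fixed planar graph has size $2^{\Omega(n^{1/4})}$.

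### 5.2 Two Weight Values (Quasi-Polynomial Size)

**Proposition 5.3.** If equality of the optima and submodularity are required only for $w\in\{0,1\}^T$, there is a planar 2-label formulation of size $2^{(\log n)^{O(1)}}$.

*Proof.* Maximum flow with unit capacities is in RNC [19]. Amplify the success probability and fix the random bits. Each predicate $[\min f_w\ge j]$, for $1\le j\le n$, then has a circuit of polylogarithmic depth. Hence it has an AND/OR formula of quasi-polynomial size in the literals $w_t$ and $1-w_t$.

Turn this formula into a two-terminal network. A literal becomes an edge with that capacity, AND becomes series composition, and OR becomes parallel composition. Add one unit edge in series, so that the minimum cut equals the truth value.

The parallel composition of these $n$ networks is planar and has minimum cut $\min f_w$. Its capacities are affine in $w$ and nonnegative for $w\in\{0,1\}^T$. Large unary terms fix the labels of the two terminals. ∎

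## 6 Discussion

**The bounds concern representation.** They do not bound running time, since the source problem is in PO. Some restriction such as (2) is necessary, because an unrestricted reduction could solve the instance and output a constant.

**The order on the labels matters.** Four labels ordered as a square give a small planar formulation. Polynomially many totally ordered labels do not. Adding a fixed number of global nodes does not help either, since the graph still excludes a fixed minor.

**Exactness is used.** The proof relies on equality of the optimal values. We make no claim about reductions that preserve them only up to a factor.

## 7 Conclusion

Affine, value-preserving planarization of graph cut energies is possible at polynomial size with three labels. Doing it within a tractable finite-valued language takes four, assuming P ≠ NP. It remains open to close the gap between $2^{\Omega(n^{1/4})}$ and $2^n$, and to treat approximate formulations.

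## A Formal Proofs

Let $K$ be obtained from $K_h$ by replacing each edge with a path of three edges. It has $p=h^2$ vertices and $q=3\binom h2$ edges. Put $\varepsilon=1/(8q)$. All implied constants depend only on $h$, and we may assume $N\ge2$.

### A.1 A Separation Lemma

For $u:V\to\mathbb R_{\ge0}$, write $|u|=\sum_vu(v)$. A function $U$ *splits* $u$ if every connected component $D$ of the subgraph induced by $\{v:u(v)>U(v)\}$ satisfies

$$\sum_{v\in D}u(v)\le(1-\varepsilon)|u|.$$

**Lemma A.1.** Let $H$ have at most $N$ nodes and no $K_h$ minor. Let $(u_S)_{S\in\mathcal S}$ be a finite nonempty family of nonzero, nonnegative functions on its nodes. There are $S_1,\dots,S_q\in\mathcal S$, not necessarily distinct, such that $\max_j u_{S_j}$ splits $u_S$ for at least $\kappa|\mathcal S|$ indices $S$. Here $\kappa=2^{-C\log^2N}$, and $C$ depends only on $h$.

*Proof.* **Nearly independent nodes.** Choose $S$ uniformly from $\mathcal S$. Given $S$, draw nodes $X_1,X_2,\dots$ independently from the distribution $u_S/|u_S|$. Let $E_k$ be the entropy, in nats, of $X_{k+1}$ given $X_1,\dots,X_k$.

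By exchangeability, $E_k$ is nonincreasing, and it lies in $[0,\ln N]$. Put $\eta=1/(4q^2)$. There is then some $k\le p\ln N/\eta$ with $E_k-E_{k+p}\le\eta$.

Let $W=(X_1,\dots,X_k)$, and rename the next $p$ samples as $(Y_a)_{a\in V(K)}$. For an edge $ab$ of $K$, let $Y_{\rm rest}$ denote the other $p-2$ of these samples. The conditional mutual information satisfies

$$\mathrm{MI}(Y_a,Y_b\,;Y_{\rm rest}\mid W)=E_k+E_{k+1}-E_{k+p-2}-E_{k+p-1}\le2\eta.\tag{5}$$

**Using the excluded minor.** For each edge $e=ab$ of $K$, draw $S_e$ from the conditional distribution of $S$ given $(W,Y_a,Y_b)$. Use fresh randomness for each edge. Put

$$U_e=\max\{u_{S_f}: f\text{ shares no endpoint with }e\}.$$

Call $e$ *linked* if $Y_a$ and $Y_b$ are joined by a path inside $\{u_{S_e}>U_e\}$.

Suppose every edge is linked, and choose such a path $P_e$ for each. If $e$ and $f$ share no endpoint, then $u_{S_e}>u_{S_f}$ on $P_e$, and the reverse holds on $P_f$. These two paths are therefore disjoint.

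For each original vertex $i$ of $K_h$, let $B_i$ be the union of the paths $P_e$ with $e$ incident to $i$. The sets $B_i$ are connected and pairwise disjoint. The path of the middle edge between $i$ and $j$ joins $B_i$ to $B_j$. It avoids every other $B_l$ and every other middle path. This gives a $K_h$ minor, a contradiction.

Thus some edge is unlinked in every outcome. Fix an edge $e=ab$ that is unlinked with probability at least $1/q$.

**Decoupling.** Let $A=(S_e,Y_a,Y_b)$, and let $B$ be the tuple of all $S_f$ with $f$ disjoint from $e$. Given $W$, the variable $A$ is generated from $(Y_a,Y_b)$, and $B$ is generated independently from $Y_{\rm rest}$. By (5) and data processing, $\mathrm{MI}(A;B\mid W)\le2\eta$.

Now keep the laws of $(W,A)$ and $(W,B)$, but make $A$ and $B$ independent given $W$. By Pinsker's inequality, this changes any probability by at most $\sqrt\eta=1/(2q)$. Under the new law, $e$ is therefore unlinked with probability at least $1/(2q)$.

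The tuple $(W,S_e,Y_a,Y_b)$ has the same law as $(W,S,Y_a,Y_b)$. So under the new law, given $(W,S_e,B)$, the nodes $Y_a,Y_b$ are independent samples from $u_{S_e}/|u_{S_e}|$. If $U_e$ does not split $u_{S_e}$, they lie in one component with probability at least $1-2\varepsilon$. It follows that

$$\Pr[U_e\text{ splits }u_{S_e}]\ge\frac1{2q}-2\varepsilon=\frac1{4q}.$$

There are at most $N^k$ values of $W$. For one of them, $\omega$, the probability that $W=\omega$ and splitting occurs is at least $N^{-k}/(4q)$. By conditional independence, we can fix a value of $B$ without decreasing the probability of splitting given $W=\omega$.

The marginal law of $S_e$ is uniform on $\mathcal S$. Hence the fixed tuple splits at least a fraction $N^{-k}/(4q)=2^{-O(\log^2N)}$ of the family. Repeat entries to give it length $q$. ∎

### A.2 Witnesses and Stages

This subsection applies to both submodular and $\alpha$-bisubmodular formulations. The *defining inequality* is (3) or (4), respectively.

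For labelings $y,z$, let $D$ range over the components of the subgraph induced by $\{v:y_v\ne z_v\}$. Let $y^D$ agree with $z$ on $D$ and with $y$ elsewhere. No term meets two components, so every energy on $H$ satisfies

$$G(z)-G(y)=\sum_D\big(G(y^D)-G(y)\big).\tag{6}$$

Call a set of labelings *closed* if, whenever it contains $y$ and $z$, it also contains:

- every $y^D$;
- every labeling with positive coefficient on the left of the defining inequality.

The minimizers of any $G_w$ within a closed set form a closed set. Indeed, the coefficients on each side of the defining inequality sum to two. In (6), the left side is zero and each summand is nonnegative.

Reserve two input variables $x_\sigma,x_\tau$, and index the others by $[n']$, where $n'=n-2$. Write $a_i,\bar a_i,b_{ij}$ for the functions $g_t$ corresponding to $x_i$, $1-x_i$ and $|x_i-x_j|$. Let $w^*$ put weight one on both unary terms of every $i\in[n']$, and zero elsewhere. Then $f_{w^*}\equiv n'$. Define the closed set

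$$Z=\operatorname{argmin}G_0\ \cap\ \operatorname{argmin}G_{2w^*}.$$

**Lemma A.2.** The following hold on $Z$.

1. Every $g_t$ is nonnegative and satisfies (6) and the defining inequality.
2. For $i,j\in[n']$, the function $a_i$ satisfies the defining inequality with equality, and $|a_i-a_j|\le b_{ij}$.
3. For every $S\subseteq[n']$, there is $z_S\in Z$ with $a_i(z_S)=[i\in S]$ for all $i\in[n']$. Moreover, $b_{ij}(z_S)=0$ whenever $i,j$ are both in $S$ or both in $[n']\setminus S$.

*Proof.* On $Z$ we have $G_0=0$. Thus, for any set $A$ of terms, $\sum_{t\in A}g_t$ agrees on $Z$ with $G_{\mathbf 1_A}$. In particular,

$$\sum_{t\in A}g_t(z)\ \ge\ \min_x\sum_{t\in A}\varphi_t(x)\qquad(z\in Z).\tag{7}$$

Taking $A$ to be a singleton proves Part 1.

By (7), $a_i+\bar a_i\ge1$. Since $G_{2w^*}=2n'$ on $Z$, we get $a_i+\bar a_i=1$ for each $i\in[n']$. Both summands satisfy the defining inequality, so both satisfy it with equality. Also, (7) gives $\bar a_i+b_{ij}+a_j\ge1$, which is $a_i-a_j\le b_{ij}$. This proves Part 2.

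For Part 3, let $x^S$ be the indicator of $S\cup\{\tau\}$. Let $w^S$ put weight one on $x_\sigma$, on $1-x_\tau$, and on every pairwise term that vanishes at $x^S$. Its support is disjoint from that of $w^*$, and

$$\min G_{\beta w^*+\gamma w^S}=\beta n'\qquad(\beta,\gamma\in\{0,1,2\}).$$

Let $z_S$ minimize $G_{w^*+w^S}$. By (2),

$$2G_{w^*+w^S}=G_0+G_{2w^*+2w^S}=G_{2w^*}+G_{2w^S}.$$

In both sums, the two minima add up to $2n'$. Hence $z_S$ minimizes all four energies. It lies in $Z$, and $g_t(z_S)=0$ for every $t$ in the support of $w^S$.

For $i\in[n']\setminus S$, the inequality $\bar a_i+b_{i\sigma}+a_\sigma\ge1$ from (7) now gives $a_i(z_S)=0$. For $i\in S$, the inequality $\bar a_\tau+b_{i\tau}+a_i\ge1$ gives $a_i(z_S)=1$. ∎

**Witnesses.** Let $I\subseteq[n']$. A labeling in $Z$ is *$I$-null* if $a_i$ and $b_{ij}$ vanish at it for all $i,j\in I$. For a set $S$ meeting $I$, let

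$$Z(I,S)=\{y\in Z:\ y\text{ is }(I\setminus S)\text{-null, and }b_{ij}(y)=0\text{ for all }i,j\in I\cap S\}.$$

By Lemma A.2(1), this set and the set of $I$-null labelings are both closed.

By Lemma A.2(2), the functions $a_i$ with $i\in I\cap S$ coincide on $Z(I,S)$. Call their common value $\lambda$. It is nonnegative, satisfies (6), and satisfies the defining inequality with equality. Every $I$-null labeling belongs to $Z(I,S)$ and has $\lambda=0$.

A *witness for $S$ on $I$* is a labeling $y\in Z(I,S)$ with $\lambda(y)>0$. It remains a witness on every subset of $I$ that meets $S$. It is null on every subset of $I$ that misses $S$.

**Stages.** With $\kappa$ from Lemma A.1, put

$$r=\lceil\varepsilon^{-1}\ln N\rceil+1,\qquad \mu=\frac{\kappa}{4q+4},\qquad m=\big\lceil\log_2(4\mu^{-2r-1})\big\rceil.$$

Then $(1-\varepsilon)^rN<1$ and $m=O(\log^3N)$. In each case we will derive a contradiction from

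$$n'\ge4rqm.\tag{8}$$

This proves $n=O(\log^4N)$, as required.

The *density* of a family of $m$-subsets of $[n']$ is its size divided by $\binom{n'}m$. A *stage of depth $d\le2r$* consists of:

- a set $I\subseteq[n']$ with $|I|\ge n'-dqm$;
- an $I$-null labeling $o$, called the base;
- a family $\mathcal S$ of $m$-sets meeting $I$, of density at least $\mu^d/2$;
- a witness $y_S$ on $I$ for each $S\in\mathcal S$.

The family is nonempty, and every $y_S$ differs from $o$.

**Selection.** Suppose we have a stage of depth $d<2r$ and nonzero functions $u_S\ge0$ for $S\in\mathcal S$. Apply Lemma A.1, and put

$$U=\max_ju_{S_j},\qquad I'=I\setminus(S_1\cup\dots\cup S_q).$$

The labelings $o,y_{S_1},\dots,y_{S_q}$ are all $I'$-null. Call $S\in\mathcal S$ *kept* if $U$ splits $u_S$ and $S$ meets $I'$.

By (8), $|I'|\ge n'/2$, so the $m$-sets that miss $I'$ have density at most $2^{-m}$. The kept sets therefore have density at least

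$$\frac{\kappa\mu^d}2-2^{-m}\ \ge\ \frac{\kappa\mu^d}4=(2q+2)\frac{\mu^{d+1}}2.\tag{9}$$

Suppose we give each kept set a new witness on $I'$ and sort these into at most $2q+2$ classes, each with a common $I'$-null base. By (9), the largest class forms a stage of depth $d+1$.

### A.3 Submodular Case

*Proof of Theorem 3.1.* Identify each label set with consecutive integers, and measure distance in the $\ell_1$ norm. A stage is *monotone of radius $s$* if every witness is within distance $s$ of $o$, and either all $y_S\ge o$ or all $y_S\le o$. Necessarily $s\ge1$.

**Start.** Take $I=[n']$ and $o=z_\varnothing$. For each $m$-set $S$,

$$\lambda(z_S\wedge o)+\lambda(z_S\vee o)=1,$$

so one of these two labelings is a witness. Keeping the more frequent direction gives a monotone stage of depth zero and radius $N$.

**Step.** We show that a monotone stage of depth $d<2r$ and radius $s$ yields one of depth $d+1$ and radius $(1-\varepsilon)s$.

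Reversing all label orders if necessary, assume $y_S\ge o$. Apply the selection to $u_S=y_S-o$. The labeling

$$o^+=y_{S_1}\vee\dots\vee y_{S_q}=o+U$$

is $I'$-null. Fix a kept set $S$ and work in $Z(I',S)$.

*Case 1: $|u_S\wedge u_{S_j}|\ge\varepsilon s$ for some $j$.* We have

$$\lambda(y_S\vee y_{S_j})+\lambda(y_S\wedge y_{S_j})=\lambda(y_S)>0,$$

so one of these two labelings is a witness. Their distances from $y_{S_j}$ are, respectively,

$$|u_S|-|u_S\wedge u_{S_j}|\qquad\text{and}\qquad|u_{S_j}|-|u_S\wedge u_{S_j}|.$$

Both are at most $(1-\varepsilon)s$. Use $y_{S_j}$ as the base.

*Case 2: $|u_S\wedge u_{S_j}|<\varepsilon s$ for all $j$.* The labeling $y_S\wedge o^+$ lies above $o$, at distance at most $q\varepsilon s=s/8$. If it is a witness, use it with base $o$.

Otherwise $\lambda(y_S\vee o^+)>0$. The labelings $y_S\vee o^+$ and $o^+$ differ exactly on $\{u_S>U\}$. By (6), changing $o^+$ on a single component $D$ of this set already gives a witness. This witness lies above $o^+$. Since $U$ splits $u_S$, its distance from $o^+$ is

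$$\sum_{v\in D}\big(u_S(v)-U(v)\big)\le(1-\varepsilon)s.$$

Use $o^+$ as the base.

The two cases give at most $2q+2$ choices of base and direction, so (9) completes the step. After $r$ steps, the radius is below one. This contradiction refutes (8). ∎

### A.4 Three-Label Case

Write $y\preceq z$ if $y_v\in\{0,z_v\}$ for all $v$. For two labelings without conflicts, the two joins coincide, and (4) is ordinary submodularity for this order.

**Lemma A.3.** Let $o$ be $I$-null, and let $z$ be a witness for $S$ on $I$. Then there is a witness $y$ for $S$ on $I$ such that either

- $y\preceq o$, or
- $y\succeq o$, and $y$ differs from $o$ only where $o_v=0$ and $z_v\ne0$.

*Proof.* Equality in (4) gives

$$\lambda(z\sqcap o)+\alpha\lambda(z\sqcup o)+(1-\alpha)\lambda(z^+)=\lambda(z)>0,$$

where $z^+=z\sqcup_+o$ and the last term on the left is omitted if $\alpha=1$. If $\alpha<1$, apply the same equality to $z^+$ and $o$. Since $z^+\sqcup_+o=z^+$, we obtain

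$$\lambda(z^+\sqcap o)+\alpha\lambda(z^+\sqcup o)=\alpha\lambda(z^+).$$

Hence one of $z\sqcap o$, $z\sqcup o$, $z^+\sqcap o$ and $z^+\sqcup o$ is a witness. Call it $z'$. It has no conflict with $o$, and it is zero wherever both $z$ and $o$ are zero. Therefore

$$\lambda(z'\sqcap o)+\lambda(z'\sqcup o)=\lambda(z')>0,$$

and one of these two labelings is the required $y$. ∎

*Proof of Theorem 4.1.* Call a stage *lower* if all $y_S\preceq o$, and *upper* if all $y_S\succeq o$. Measure its radius in Hamming distance. Applying Lemma A.3 to $z_\varnothing$ and each $z_S$ gives a lower or upper stage of depth zero and radius $N$.

**Lower stages.** Suppose a lower stage occurs at depth at most $r$. Restrict each node $v$ to the labels $\{0,o_v\}$, ordered by $\preceq$. The base and all witnesses survive, and (4) becomes (3).

The restricted sets $Z(I,S)$ and the restricted sets of null labelings are closed in the submodular sense. On $Z(I,S)$, the function $\lambda$ still satisfies (6), and it satisfies (3) with equality. These are the properties used by the step in A.3. Applying that step $r$ times gives a stage of depth at most $2r$ and radius below one, which is impossible.

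**Upper stages.** Consider an upper stage of depth $d<r$ and radius $s$. Apply the selection with $u_S$ equal to the indicator of $\{v:(y_S)_v\ne o_v\}$.

The operation $(y,z)\mapsto(y\sqcup z)\sqcup y$ returns $y_v$ where $y_v\ne0$, and $z_v$ elsewhere. Combine $y_{S_1},\dots,y_{S_q}$ with this operation. The result $o^+$ is $I'$-null, and its support is the union of their supports.

For each kept $S$, apply Lemma A.3 on $I'$ to $o^+$ and $y_S$. We obtain either a witness below $o^+$, or a witness above $o^+$ that differs from it only inside $\{u_S>U\}$. In the latter case, (6) gives a witness above $o^+$ that differs from it on a connected subset of $\{u_S>U\}$. Since $U$ splits $u_S$, this subset has at most $(1-\varepsilon)s$ nodes.

By (9), we obtain a stage of depth $d+1$ that is either lower, or upper with radius $(1-\varepsilon)s$. The first outcome was excluded above. The second cannot occur $r$ times, because the radius would fall below one. This refutes (8). ∎
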